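# Runtime analysis of the 1-ANT and the λ-ANT on all linear functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Ant colony optimization, Runtime analysis, Linear functions, Phase transition

## Abstract

The 1-ANT is an ant colony optimization algorithm that updates its pheromones only when it matches or improves its best-so-far solution. Doerr, Neumann, Sudholt and Witt showed that its runtime on LeadingOnes and BinVal changes from superpolynomial to polynomial when the evaporation factor $\rho$ reaches the order $1/(n\log n)$.

We prove that the same phase transition occurs on every linear function with non-zero weights. For all weights and all $\rho\in(0,1)$, the expected runtime is $O(8^{1/(n\rho)}\,n\log n)$. It is also at least $(1-o(1))\,n\ln n$ and at least $2^{\Omega(\min\{1/(n\rho),\,n\})}$. In particular, it is $\Theta(n\log n)$ for $\rho=\Omega(1/n)$, which carries the classical theorem on the (1+1) EA over to an algorithm with gradual pheromone updates. With $\lambda$ ants per generation, the upper bound grows by a factor $\lambda$ and the lower bounds remain valid. The lower bounds hold for all strictly monotone functions as well. The main tool is an inequality, independent of the weights and the dimension, that quantifies how much one pheromone update helps to rediscover a fitness value of a linear function.

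## 1. Introduction

Linear pseudo-Boolean functions are a standard test of how well a randomized search heuristic is understood. Droste, Jansen and Wegener [5] proved that the (1+1) EA optimizes each of them in expected time $O(n\log n)$. Work on this theorem later produced multiplicative and adaptive drift analysis [6,7], tight bounds [8], and shorter proofs [9].

Much less is known for ant colony optimization (ACO). Neumann and Witt [2] introduced the 1-ANT and observed that it coincides with the (1+1) EA if the evaporation factor $\rho$ is at least $(n-2)/(3n-2)$. On OneMax they proved an exponential lower bound for $\rho=O(n^{-1-\epsilon})$ and a polynomial upper bound for $\rho=\Omega(n^{-1+\epsilon})$. Doerr and Johannsen [3] ruled out polynomial runtimes on OneMax for $\rho=o(1/(n\log n))$, and Doerr, Johannsen and Tang [4] studied the algorithm experimentally. For the MAX-MIN ant system, Kötzing, Neumann, Sudholt and Wagner [10] obtained the bound $O((n^3\log n)/\rho)$ on all linear functions, with a different scaling of $\rho$. That algorithm reinforces its best-so-far solution in every generation, so it always becomes able to reproduce it. The 1-ANT has no such guarantee.

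The closest work to ours is that of Doerr, Neumann, Sudholt and Witt [1]. They located the phase transition of the 1-ANT on LeadingOnes and BinVal at $\rho=\Theta(1/(n\log n))$. For BinVal their upper bound is $O(n^2(4e^2)^{1/(n\rho)})$. The proof follows a growing prefix of ones, a structure that general linear functions lack. They point out that a direct analysis, like the one giving $O(n\log n)$ for the (1+1) EA, appears difficult even for BinVal. They also experiment with the λ-ANT, which uses $\lambda$ ants per generation, and conjecture that one ant is the best choice for their two functions.

The aim of this paper is to treat the whole class of linear functions, for all $\rho$ and $\lambda$. For non-zero weights, we show that the expected number of evaluations of the λ-ANT satisfies

$$\max\Big\{(1-o(1))\,n\ln n,\ 2^{\Omega(\min\{1/(n\rho),\,n\})}\Big\}\ \le\ E(T)\ =\ O\big(\lambda\cdot 8^{1/(n\rho)}\cdot n\log n\big).$$

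Thus, for polynomial $\lambda$, the order of the threshold depends neither on the weights nor on the number of ants. For $\rho=\Omega(1/n)$ the 1-ANT needs time $\Theta(n\log n)$, and additional ants can save at most a constant factor. For BinVal the upper bound improves that of [1] by a factor $\Omega(n/\log n)$ for every $\rho$.

The main difficulty is that good solutions may be found faster than the pheromones can store them, so that updates become very rare. We control this effect without tracking individual pheromones. Informally, if a sampled fitness value of a linear function had probability $a$ of being reached, then one update raises this probability to about $a^{\beta}$. Here $\beta<1$ is the fraction of pheromone that survives the update. Theorem 1 is a precise, distributional form of this statement.

Its proof writes the rediscovery probability as an average of p-values and applies Finner's inequality [11]. Tail bounds for functions of overlapping sets of variables were derived in a related way in [12,13], and averages of arbitrarily dependent p-values are treated in [14]. Keller and Klein [15] study the related question of noise resistance of small halfspaces under the uniform distribution.

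The paper is organized as follows. Section 2 defines the algorithm and lists the inequalities we use. Section 3 analyzes a single pheromone update. Sections 4 and 5 contain the lower and upper bounds, respectively, and Section 6 combines them. We conclude in Section 7. Four technical lemmas are proved in the Appendix.

## 2. The algorithm

Throughout, $n\ge4$, $0<\rho<1$, and $\lambda\ge 1$ is an integer. Both $\rho$ and $\lambda$ may depend on $n$. For $p\in[0,1]^n$ let $\mu_p$ be the distribution on $\{0,1\}^n$ that sets each bit $i$ to 1 with probability $p_i$, independently.

On the construction graph of [1,2], an ant samples from $\mu_p$, where the *success probability* $p_i$ is $2n$ times the pheromone on the 1-edge of bit $i$. As in [3], we work directly with these probabilities. Put

$$\beta=\frac{1-\rho}{1-\rho+2n\rho},\qquad r=1-\beta .$$

An update with respect to $x$ replaces $p$ by $\beta p+rx$ and then enforces the borders $1/n$ and $1-1/n$ (cf. [1, Lemma 1]). Since $1/r=1+(1-\rho)/(2n\rho)$, we have

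$$\frac1{2n\rho}\le\frac1r\le1+\frac1{2n\rho}.\tag{1}$$

**Algorithm 1** (λ-ANT, maximizing $f\colon\{0,1\}^n\to\mathbb R$).

1. Set $p:=(1/2,\dots,1/2)$ and $\theta:=-\infty$.
2. Sample $\lambda$ solutions independently from $\mu_p$. Let $x$ be the first among those of maximal fitness.
3. If $f(x)\ge\theta$, *accept* $x$: set $\theta:=f(x)$ and $p_i:=\min\{1-1/n,\max\{1/n,\beta p_i+rx_i\}\}$ for all $i$.
4. Go to 2.

The 1-ANT is the case $\lambda=1$. Breaking ties in Step 2 at random would give $x$ the same distribution. The *runtime* $T$ is the number of solutions sampled up to and including the first optimal one.

We index the process by updates. Let $x^t$ be the $t$-th accepted solution and $p^t$ the vector after $t$ updates. Let $N$ be the least $t$ for which $x^t$ is optimal. A non-empty set of the form $\{y: f(y)\ge\theta\}$ is called an *upper level set*. Define $A_0=\{0,1\}^n$ and $A_t=\{y:f(y)\ge f(x^t)\}$ for $t\ge1$, and let

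$$a_t=\mu_{p^t}(A_t),\qquad b_t=\frac{\lambda}{1-(1-a_t)^\lambda}.$$

Given the history up to update $t$, the expected number of samples until the next update is $b_t$. The first sample in $A_t$ takes $1/a_t$ trials in expectation, and at most $\lambda-1$ further samples complete its generation. Hence

$$\lambda=b_0\le b_t\le\lambda-1+1/a_t.\tag{2}$$

A *linear function* is a function $f(x)=\sum_i w_ix_i$ with all $w_i\ne0$. The algorithm treats the two values of each bit symmetrically, so we assume $w_i>0$. A function is *strictly monotone* if changing any 0 into a 1 strictly increases its value. We write $z^+=\max\{z,0\}$.

We use three known inequalities. In each of them $X\sim\mu_p$.

**Harris' inequality** [17]. If $g$ is non-decreasing in every bit and $B$ is an increasing event of positive probability, then $E(g(X)\mid X\in B)\ge E(g(X))$.

**Finner's inequality** [11]. For $S\subseteq\{1,\dots,n\}$ let $g_S\ge0$ depend only on the bits in $S$. If $c_S\ge0$ and $\sum_{S\ni i}c_S\le1$ for every $i$, then $E\big(\prod_S g_S(X)^{c_S}\big)\le\prod_S E(g_S(X))^{c_S}$.

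**Hypercontractivity** [18, Chapter 10]. Let $p\in[1/4,3/4]^n$ and $r<1/4$. Let $Y$ arise from $X$ by independently keeping each bit with probability $r$ and resampling it according to $\mu_p$ otherwise. Then every set $B$ satisfies

$$P(X\in B,\ Y\in B)\le\mu_p(B)^{2/(1+4r)}\le\mu_p(B)^{2-8r}.\tag{3}$$

Indeed, the General Hypercontractivity Theorem states that the noise operator $T_\sigma$ satisfies $\|T_\sigma g\|_2\le\|g\|_{q/(q-1)}$ for $q>2$ and $0\le\sigma\le(q-1)^{-1/2}(1/4)^{1/2-1/q}$. Take $g=1_B$, $\sigma=\sqrt r$ and $q=1+1/(4r)$.

## 3. On the effect of one pheromone update

We begin with two lemmas that deal with the number of ants and with the borders.

**Lemma 1.** *Let $f$ be arbitrary. Given the history up to update $t$, the distribution $\nu$ of $x^{t+1}$ has the following properties.*

*(a) $\nu(y)\le b_t\,\mu_{p^t}(y)$ for all $y$.*

*(b) $\nu$ is a convex combination of distributions $\mu_{p^t}(\cdot\mid B)$ with upper level sets $B\subseteq A_t$.*

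**Proof.** Write $\mu=\mu_{p^t}$. Step 2 selects $y$ with probability

$$\mu(y)\sum_{j=1}^{\lambda}\mu\big(f<f(y)\big)^{j-1}\mu\big(f\le f(y)\big)^{\lambda-j}.$$

We obtain $\nu$ by restricting this to $A_t$ and dividing by $1-(1-a_t)^\lambda$. The sum is at most $\lambda$, which gives (a). The sum is also non-decreasing in $f(y)$. Therefore $\nu/\mu$ is a non-negative combination of indicators of upper level sets contained in $A_t$, which gives (b). □

**Lemma 2.** *Let $p,u\in[0,1]^n$ satisfy $p_i\ge(1-1/n)u_i$ and $1-p_i\ge(1-1/n)(1-u_i)$ for all $i$. Then $\mu_p(y)\ge\mu_u(y)/4$ for all $y$. This applies in particular if $p$ results from $u$ by enforcing the borders.*

**Proof.** Multiply the inequalities for the single bits and use $(1-1/n)^n\ge1/4$. The borders decrease the probability of a bit value only when they set it to $1-1/n$. □

The central quantity is the probability of matching a solution that has just been reinforced.

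**Definition 1.** The *rediscovery probability* of $x$ is $V_p(x)=\mu_{\beta p+rx}\big(\{y:f(y)\ge f(x)\}\big)$.

By Lemma 2, we always have $a_{t+1}\ge V_{p^t}(x^{t+1})/4$.

**Theorem 1.** *Let $f$ be linear, $p\in[0,1]^n$ and $X\sim\mu_p$. Then, for all $v>0$,*

$$P\big(V_p(X)\le v\big)\le(ev)^{1/\beta}.$$

Without an update the corresponding bound would be $v$. The gain lies in the exponent $1/\beta>1$.

**Proof.** A sample from $\mu_{\beta p+rx}$ can be generated as follows. Choose a set $S$ that contains each index independently with probability $\beta$. Draw the bits in $S$ from $\mu_p$ and copy the others from $x$. Let $\alpha_S$ be the probability of choosing $S$. The copied bits cancel when we compare the sample with $x$. Hence

$$V_p(x)=\sum_S\alpha_SU_S(x),\qquad U_S(x)=\mu_p\Big(\Big\{y:\sum_{i\in S}w_iy_i\ge\sum_{i\in S}w_ix_i\Big\}\Big).$$

The function $U_S$ depends only on the bits in $S$. Moreover, $U_S(X)$ is the upper tail function of a random variable, evaluated at that variable. So $P(U_S(X)\le u)\le u$ for all $u\ge0$, and

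$$E\big(e^{-U_S(X)/v}\big)\le\int_0^1e^{-u/v}\,du\le v.$$

We apply Finner's inequality with $g_S=e^{-U_S/v}$ and $c_S=\alpha_S/\beta$. These exponents satisfy $\sum_{S\ni i}c_S=1$ and $\sum_Sc_S=1/\beta$. It follows that

$$E\big(e^{-V_p(X)/(\beta v)}\big)\le v^{1/\beta}.$$

If $V_p(X)\le v$, the variable on the left is at least $e^{-1/\beta}$. Markov's inequality completes the proof. □

There is a converse when the success probabilities are close to $1/2$. It does not need linearity, only that ties in fitness are not too frequent.

**Definition 2.** A function $f$ has *thin levels* if, for all $p\in[1/4,3/4]^n$ and all $\theta\in\mathbb R$,

$$\mu_p(f=\theta)\le32\,\mu_p(f>\theta)+e^{-n/32}.$$

By Lemma 7 in the Appendix, this includes all strictly monotone functions, all injective functions, and LeadingOnes.

**Lemma 3.** *Let $f$ have thin levels, $r\le1/8$ and $t+1\le1/(4r)$. Given the history up to update $t$,*

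$$E(a_{t+1})\le\tfrac{33}{34}\,a_t^{1-8r}+e^{-n/32}.$$

**Proof.** An update moves each $p_i$ by at most $r$. Therefore $p=p^t$ and all vectors $\beta p+rx$ lie in $[1/4,3/4]^n$. In particular, the borders are inactive and $a_{t+1}=V_p(x^{t+1})$.

Let $B\subseteq A_t$ be an upper level set and let $(X,Y)$ be as in (3). Given $X$, the string $Y$ has distribution $\mu_{\beta p+rX}$. Put

$$\gamma=P\big(X\in B,\ f(Y)>f(X)\big),\qquad\gamma_0=P\big(X\in B,\ f(Y)=f(X)\big).$$

The pairs $(X,Y)$ and $(Y,X)$ have the same distribution, so $P(X\in B,Y\in B)=2\gamma+\gamma_0$. Definition 2, applied for each value of $X$, gives $\gamma_0\le32\gamma+e^{-n/32}\mu_p(B)$. With (3) we obtain

$$\gamma+\gamma_0=\tfrac{33}{34}(2\gamma+\gamma_0)+\tfrac1{34}(\gamma_0-32\gamma)\le\tfrac{33}{34}\mu_p(B)^{2-8r}+e^{-n/32}\mu_p(B).$$

The left-hand side equals $\mu_p(B)\,E(V_p(X)\mid X\in B)$. Divide by $\mu_p(B)$, use $\mu_p(B)\le a_t$, and average over $B$ according to Lemma 1(b). □

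## 4. Lower bounds for monotone functions

Our first lower bound shows that small evaporation factors are harmful on every function with thin levels, regardless of the number of ants. As in [1, Theorem 1], we consider the initial period in which all success probabilities stay in $[1/4,3/4]$. Lemma 3 takes the place of the argument about leading ones used there.

**Theorem 2.** *Let $f$ have thin levels and let $d=\min\{1/r,n\}$. For every $\lambda$ and every integer $s\ge1$,*

$$P(T\le s)\le2s\,e^{-d/1000}.$$

In particular $E(T)\ge e^{d/1000}/8$. By (1), this is superpolynomial for $\rho=o(1/(n\log n))$.

**Proof.** The claim is trivial for $d<200$, so let $d\ge200$. Put $k=\lfloor1/(4r)\rfloor\ge d/5$ and $\eta=e^{-d/1000}$. The function $\varphi(z)=\frac{33}{34}z^{1-8r}+e^{-n/32}$ is increasing and concave. Lemma 3 and Jensen's inequality yield $E(a_{t+1})\le\varphi(E(a_t))$ for $t<k$. For $z\ge\eta$ we have

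$$\frac{\varphi(z)}z\le\tfrac{33}{34}e^{8/1000}+e^{-n/32+n/1000}\le0.99 .$$

By induction, $E(a_t)\le\max\{\eta,0.99^t\}$ for $t\le k$. Hence $E(a_k)\le\eta$.

If $T\le s$, one of two events occurs. The first is that one of the first $s$ samples is optimal and is drawn before update $k+1$. Definition 2 with $\theta=\max f$ bounds its probability by $se^{-n/32}\le s\eta$. The second is that one of the first $s$ samples after update $k$ lies in $A_k$. This has probability at most $sE(a_k)\le s\eta$. □

For larger $\rho$, random fluctuations drive many success probabilities to the wrong border, and a coupon collector argument applies. Sudholt and Witt [16] used this mechanism for the compact genetic algorithm and for iteration-best ACO. We establish it for arbitrary fitness functions with a unique optimum by comparing with a process without selection.

**Theorem 3.** *Let $f$ have a unique optimum and let $\rho\ge n^{-4/3}$. For every $\lambda$, with probability $1-o(1)$,*

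$$T>(n-1)(\ln n-\ln\ln n).$$

*If $f$ is strictly monotone, this holds for all $\rho$.*

**Proof.** For strictly monotone $f$ and $\rho<n^{-4/3}$ the claim follows from Theorem 2. So let $\rho\ge n^{-4/3}$. Then $1/r\le n^{1/3}$ for large $n$. By symmetry, we may assume that the optimum is $1^n$. Put

$$s=\lfloor(n-1)(\ln n-\ln\ln n)\rfloor,\qquad k=\lceil r^{-2}\ln n\rceil+\lceil r^{-1}\ln n\rceil ,$$

and note that $s^k=e^{o(n)}$.

Let $Q$ be the distribution of the sequence of solutions sampled by the 1-ANT on a constant function. Thus $Q(y^1,\dots,y^j)=\prod_{i\le j}\mu_{u^{i-1}}(y^i)$, where $u^{i}$ is the vector produced by updates with $y^1,\dots,y^{i}$.

Now fix sample numbers $s_1<\dots<s_j\le s$ in the run of the λ-ANT on $f$. Suppose that, for all $i\le j$, the $i$-th accepted solution is sample $s_i$ and equals $y^i$. Then each sample $s_i$ is drawn from $\mu_{u^{i-1}}$ and equals $y^i$. By successive conditioning, this has probability at most $Q(y^1,\dots,y^j)$. A union bound gives, for every set $\mathcal B$ of sequences of length $j$,

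$$P\big(x^j\text{ is accepted as one of the first }s\text{ samples and }(x^1,\dots,x^j)\in\mathcal B\big)\le s^jQ(\mathcal B).\tag{4}$$

By Lemma 8 in the Appendix, each solution is uniformly distributed under $Q$. Moreover, with $Q$-probability $1-e^{-\Omega(n)}$ at least $n/3$ success probabilities equal $1/n$ after $k$ updates. So (4) shows that each of the following events has probability $e^{-\Omega(n)}$:

- $T\le s$ and $N\le k$;
- $T\le s$, $N>k$, and fewer than $n/3$ entries of $p^k$ equal $1/n$.

It remains to consider a state after update $k$ with at least $n/3$ entries equal to $1/n$. Generate each later bit value from a fresh uniform number in $[0,1]$, setting bit $i$ to 1 if this number is at most $p_i$. An entry at $1/n$ stays there as long as its bit is sampled as 0. The bit is therefore 0 in the next $s$ samples if its $s$ numbers all exceed $1/n$. These events are independent for different bits, and each has probability $(1-1/n)^s\ge(\ln n)/n$. The probability that none of them occurs is at most $n^{-1/3}$. □

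## 5. An upper bound for linear functions

We now come to the main result.

**Theorem 4.** *For every linear function, every $\rho\in(0,1)$ and every $\lambda$, the expected runtime of the λ-ANT is $O(\lambda\cdot8^{1/(n\rho)}\cdot n\log n)$. The implied constant is absolute.*

We bound the cost of an update and the number of updates separately.

**Lemma 4.** *For linear $f$, we have $E(T)\le\lambda\cdot62^{1/r}\,E(N)$.*

**Lemma 5.** *For linear $f$, we have $E(N)=O(r^{-18}\,n\log n)$, with an absolute constant.*

Since $62^{1/r}r^{-18}=O(64^{1/r})$, Theorem 4 follows from these lemmas and (1).

### 5.1. The cost of an update

**Proof of Lemma 4.** Put $z_t=b_t/\lambda$. By (2), we have $1=z_0\le z_t\le n^n$. Condition on the history up to update $t$ and define

$$U=\min\Big\{1,\ b_t\big(e\,V_{p^t}(x^{t+1})\big)^{1/\beta}\Big\}.$$

Lemma 1(a) and Theorem 1 imply $P(U\le u)\le u$ for all $u\ge0$. Lemma 2 gives $1/a_{t+1}\le4e\,(b_t/U)^\beta$. Using (2), $\lambda^\beta\le\lambda$ and $z_t/U\ge1$, we obtain

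$$z_{t+1}\le1+\frac1{\lambda a_{t+1}}\le(1+4e)\,(z_t/U)^\beta .$$

For $0<s\le1$ we have $E(U^{-\beta s})\le\int_0^1u^{-\beta s}\,du=1/(1-\beta s)$. Hence, given the history,

$$E(z_{t+1}^s)\le\frac{(1+4e)^s}{1-\beta s}\,z_t^{\beta s}.\tag{5}$$

Let $M(s)=E\big(\sum_{t=0}^{N-1}z_t^s\big)$, so that $E(T)\le\lambda M(1)$. By Lemma 1(b), every accepted solution is optimal with probability at least $n^{-n}$. So $E(N)$ and $M(s)$ are finite, and $M(s)\to E(N)$ as $s\to0$.

Since $z_0\le z_N$, we have $\sum_{t<N}z_t^s\le\sum_{t<N}z_{t+1}^s$. The event $t<N$ is determined by the history up to update $t$. Summing (5) therefore gives

$$M(s)\le\frac{(1+4e)^s}{1-\beta s}\,M(\beta s).$$

We apply this with $s=1,\beta,\beta^2,\dots$ and arrive at

$$M(1)\le(1+4e)^{1/r}\prod_{j=1}^\infty\frac1{1-\beta^j}\cdot E(N).$$

The same infinite product appears in the analysis of BinVal in [1]. From $1-\beta^k\ge kr\beta^{k}$ we get

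$$\sum_{j=1}^\infty\ln\frac1{1-\beta^j}=\sum_{k=1}^\infty\frac{\beta^k}{k(1-\beta^k)}\le\frac1r\sum_{k=1}^\infty\frac1{k^2}<\frac{1.645}r .$$

The claim follows from $(1+4e)\,e^{1.645}<62$. □

### 5.2. The number of updates

We use multiplicative drift [6]. Our potential is a weighted pheromone sum, as in [10], with large weights reduced, as in the analyses of the (1+1) EA [5,7,8]. Two further ingredients handle success probabilities that are away from the borders. Bits of large weight enter through a quadratic term, so that their fluctuations count as progress. A square-root term pays for periods in which the pheromones are better than the best-so-far solution.

**Pheromones without borders.** Let $\pi^0=p^0$ and $\pi^{t+1}=\beta\pi^t+rx^{t+1}$. Since $p_i^{t+1}\ge\min\{1-1/n,\ \beta p_i^t+rx_i^{t+1}\}$, induction gives

$$p_i^t\ge(1-1/n)\,\pi_i^t\ge\pi_i^t-1/n.\tag{6}$$

For $t\ge1$, the last update also ensures

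$$x_i^t=1\ \Rightarrow\ \pi_i^t\ge r,\qquad\quad x_i^t=0\ \Rightarrow\ \pi_i^t\le\beta\ \text{ and }\ p_i^t\le\max\{\beta,1/n\}.\tag{7}$$

**Phases.** Let $D(y)=\sum_iw_i(1-y_i)$. Bit $i$ is *open* at time $t\ge1$ if $w_i\le D(x^t)$. Since $D(x^t)$ never increases, a bit that is not open equals 1 in all solutions of $A_t$ and never becomes open again. If no bit is open, then $x^t$ is optimal. Set

$$\varepsilon=2^{-18}r^8,\qquad m=\lceil\varepsilon n/2\rceil .$$

We divide the time from $t=1$ to $t=N$ into consecutive phases. At the start of a phase, let $I$ be the set of open bits. Let $\omega$ be the $\min\{m,|I|\}$-th largest weight in $I$, counted with multiplicity. The phase ends as soon as $D(x^t)<\omega$. By then at least $\min\{m,|I|\}$ bits of $I$ have ceased to be open. There are thus at most $2/\varepsilon+1$ phases.

Fix a phase. Scaling $f$ does not affect the algorithm, so assume $\omega=\varepsilon/2$. At most $m-1<\varepsilon n/2$ bits of $I$ have a weight above $\omega$. Consequently,

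$$\sum_{i\in I}\min\{w_i,1\}\le\varepsilon n.\tag{8}$$

Split $I$ into the set $L$ of *light* bits, with $w_i\le1$, and the set $H$ of *heavy* bits, with $w_i>1$. These sets stay fixed during the phase. For $y\in[0,1]^n$ write $\ell(y)=\sum_{i\in L}w_iy_i$.

**The potential.** For $(x,p,\pi)=(x^t,p^t,\pi^t)$ define

$$h=\big(\ell(\pi)-\ell(x)\big)^+,\qquad g=\big(\ell(x)-\ell(\pi)\big)^+,\qquad\psi(h)=4\sqrt{\varepsilon\min\{h,8\}},$$

and

$$\Phi=\sum_{i\in L}w_i(1-\pi_i)+\frac14\sum_{i\in H}(1-\pi_i^2)+\psi(h).$$

Denote the first sum by $\Phi_L$. We have $0\le\psi\le12\sqrt\varepsilon$, so (8) implies $0\le\Phi\le n$.

**Lemma 6.** *In every state within the phase, the potential $\Phi'$ after the next update satisfies $E(\Phi-\Phi')\ge r\varepsilon\,\Phi/n$.*

**Proof.** By Lemma 1(b), we may assume that the next accepted solution $X$ has distribution $\mu_p(\cdot\mid B)$ for an upper level set $B\subseteq A_t$. The set $B$ is increasing because the weights are positive. Below we condition only on events of positive probability.

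The update adds $r(X_i-\pi_i)$ to $\pi_i$. So the term of bit $i$ in $\Phi$ decreases by

$$\delta_i=\begin{cases}rw_i(X_i-\pi_i)&\text{for }i\in L,\\[2pt] \frac r2\pi_i(X_i-\pi_i)+\frac{r^2}4(X_i-\pi_i)^2&\text{for }i\in H.\end{cases}$$

The new value of $h$ is $h'=\beta\big(\ell(\pi)-\ell(X)\big)^+$.

Let $J=\{j\in H:x_j=0\}$ and $R=I\setminus J$. Let $G$ be the event that $X_j=1$ for some $j\in J$. Write $\Phi=\Phi_J+\Phi_R$, where $\Phi_J$ consists of the terms of the bits in $J$. The decrease of $\Phi_R$ is

$$\Delta=\sum_{i\in R}\delta_i+\psi(h)-\psi(h').$$

*The bits in $J$.* If $J\neq\emptyset$, then (8) gives $1/n\le\varepsilon$. For $j\in J$ let $q_j=P(X_j=1)$. Harris' inequality yields $q_j\ge p_j$. Hence $q_j\ge1/n$, and (6) implies $\pi_j-q_j\le q_j/(n-1)\le2\varepsilon q_j$. By (7), $X_j=1$ implies $X_j-\pi_j\ge r$. Therefore

$$E(\delta_j)\ge-r\varepsilon q_j+\frac{r^4}4q_j\ge\frac{r^4}8q_j .$$

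The sum of the $q_j$ is at least $P(G)$. It is also at least $|J|/n\ge\Phi_J/n$. Thus

$$E\Big(\sum_{j\in J}\delta_j\Big)\ge\frac{r^4}{16}P(G)+\frac{r\varepsilon\,\Phi_J}n.\tag{9}$$

This is trivially true for $J=\emptyset$ as well. It now suffices to prove

$$E(\Delta\mid G)\ge-\frac{r^4}{32}\qquad\text{and}\qquad E(\Delta\mid\overline G)\ge\frac{r\varepsilon\,\Phi_R}n .\tag{10}$$

Indeed, $r^4/32\ge r\varepsilon\ge r\varepsilon\Phi_R/n$, so (9) and (10) together give the lemma.

*A bound on the losses.* The event $B\cap G$ is increasing. Conditioning on $\overline G$ fixes the bits in $J$ to 0, and the other bits then follow a product distribution conditioned on an increasing event. Under either conditioning, Harris' inequality and (6) show that $X_i-\pi_i$ has expectation at least $-1/n$ for each $i\in R$. Dropping the squares in $\delta_i$ and using (8), we get

$$E\Big(\sum_{i\in R}\delta_i\Bigm|G\Big)\ge-r\varepsilon,\qquad E\Big(\sum_{i\in R}\delta_i\Bigm|\overline G\Big)\ge-r\varepsilon.\tag{11}$$

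In particular, $E(\Delta\mid G)\ge-r\varepsilon-12\sqrt\varepsilon\ge-16\sqrt\varepsilon=-r^4/32$. This is the first part of (10).

From now on we condition on $\overline G$. Let $K$ be the number of heavy bits that are 1 in $x$ and 0 in $X$. No heavy bit is gained, the bits outside $I$ do not change, and $f(X)\ge f(x)$. Hence

$$\ell(X)-\ell(x)\ge K\ge0,\qquad h'\le\beta h .$$

Since $1-\sqrt\beta\ge r/2$, it follows that

$$\psi(h)-\psi(h')\ge\frac r2\,\psi(h)\qquad\text{if }h\le8.\tag{12}$$

We distinguish three cases according to the current value of $h$.

*Case 1: $h>8$.* By Lemma 9 in the Appendix and Harris' inequality, the event $\ell(X)\ge\ell(p)-1$ has conditional probability at least $1/16$. By (6) and (8), we have $\ell(p)\ge\ell(\pi)-\varepsilon$. So this event implies $h'\le2$, and then $\psi$ drops by at least $4\sqrt\varepsilon$. Otherwise $\psi$ does not increase. With (11),

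$$E(\Delta\mid\overline G)\ge\sqrt\varepsilon/4-r\varepsilon\ge r\varepsilon\ge r\varepsilon\,\Phi_R/n .$$

*Case 2: $\varepsilon<h\le8$.* By (12), $\psi$ drops by at least $2r\varepsilon$. With (11), we again obtain $E(\Delta\mid\overline G)\ge r\varepsilon\ge r\varepsilon\,\Phi_R/n$.

*Case 3: $h\le\varepsilon$.* Now $\psi(h)\ge4h$, so by (12) the drop of $\psi$ is at least $rh+r\psi(h)/4$. The light bits contribute

$$r\big(\ell(X)-\ell(\pi)\big)=r\big(\ell(X)-\ell(x)+g-h\big).$$

Together,

$$\Delta\ge r\big(\ell(X)-\ell(x)+g\big)+\frac r4\psi(h)+\sum_{i\in H\setminus J}\delta_i .$$

Consider $i\in H\setminus J$. If $X_i=0$, then $\delta_i\ge-r/2$. If $X_i=1$, then (7) gives $\delta_i\ge r^2(1-\pi_i)/2\ge r^2(1-\pi_i^2)/4$.

If $K\ge1$, we conclude that $\Delta\ge rK-rK/2\ge r/2\ge r\varepsilon\,\Phi_R/n$.

Conditioned on $K=0$, all bits outside $L$ agree with $x$. The light bits then follow $\mu_p$ conditioned on $\ell(X)\ge\theta'$, for some $\theta'\ge\ell(x)$. Lemma 10 in the Appendix shows that $\ell(X)-\ell(x)+g$ has conditional expectation at least $r\Phi_L/(48n)$. Therefore

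$$E(\Delta\mid\overline G,\,K=0)\ge\frac{r^2\Phi_L}{48n}+\frac r4\psi(h)+\frac{r^2}4\sum_{i\in H\setminus J}(1-\pi_i^2)\ge\frac{r^2\Phi_R}{48n}\ge\frac{r\varepsilon\,\Phi_R}n .$$

This proves the second part of (10). □

**Proof of Lemma 5.** As long as the phase lasts, we have $\Phi\ge r\varepsilon/2$. Indeed, if $x$ has a heavy 0-bit, its term is at least $(1-\beta^2)/4\ge r/4$ by (7). Otherwise all 0-bits of $x$ are light, and (7) gives $\Phi_L\ge rD(x)\ge r\omega=r\varepsilon/2$.

Replace the potential by 0 once the phase has ended. By Lemma 6, its expectation after $j$ updates is at most $ne^{-r\varepsilon j/n}$. By Markov's inequality, the phase takes more than $j$ updates with probability at most

$$\min\Big\{1,\ \frac{2n}{r\varepsilon}\,e^{-r\varepsilon j/n}\Big\}.$$

Its expected length is therefore $O\big(\frac n{r\varepsilon}\log\frac n{r\varepsilon}\big)$, whatever the history before the phase. Summing over at most $2/\varepsilon+1$ phases gives

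$$E(N)=O\big(r^{-17}n\,(\log n+\log(1/r))\big)=O(r^{-18}\,n\log n).\qquad\square$$

## 6. The phase transition and the number of ants

We now combine the bounds. Let $T_\lambda$ denote the runtime with $\lambda$ ants.

**Corollary 1.** *The following statements hold uniformly over all linear functions with non-zero weights.*

*(a) If $\lambda$ is polynomially bounded, then $E(T_\lambda)$ is polynomially bounded if and only if $\rho=\Omega(1/(n\log n))$.*

*(b) If $\rho=\Omega(1/n)$, then $E(T_1)=\Theta(n\log n)$. If $\rho=\omega(1/(n\log n))$, then $E(T_1)=n^{1+o(1)}$.*

*(c) If $\rho\ge n^{-2}$, then $\log E(T_1)=\Theta\big(\log n+1/(n\rho)\big)$.*

*(d) For every $\lambda$, we have $E(T_1)=O(E(T_\lambda))$ if $\rho=\Omega(1/n)$, and $\log E(T_1)=O(\log E(T_\lambda))$ if $\rho\ge n^{-2}$.*

**Proof.** All upper bounds follow from Theorem 4. A linear function with positive weights is strictly monotone. So Theorems 2 and 3, Lemma 7 and (1) give, for every $\lambda$,

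$$E(T_\lambda)\ge(1-o(1))\,n\ln n\qquad\text{and}\qquad E(T_\lambda)\ge\tfrac18\exp\big(\min\{1/(2n\rho),n\}/1000\big).$$

If $\rho$ is not $\Omega(1/(n\log n))$, the second bound is superpolynomial along a subsequence of values of $n$. This proves (a). For $\rho\ge n^{-2}$ the minimum equals $1/(2n\rho)$. Comparing the two lower bounds with Theorem 4 gives (b)–(d). □

For BinVal, part (a) proves the phase transition that was observed experimentally for the λ-ANT in [1]. Part (d) is an asymptotic version of the conjecture from [1] that one ant is optimal on BinVal. We do not prove the exact inequality $E(T_1)\le E(T_\lambda)$. For LeadingOnes, Theorem 2 shows that no number of ants lowers the order of the threshold.

## 7. Conclusions

We have shown that the 1-ANT has its phase transition at $\rho=\Theta(1/(n\log n))$ on every linear function with non-zero weights, and that it matches the $\Theta(n\log n)$ runtime of the (1+1) EA once $\rho=\Omega(1/n)$. The number of updates is only $n\log n$ times a polynomial in $1/r$. For $\rho\ge n^{-O(1)}$, superpolynomial runtimes therefore come entirely from the waiting times between updates. These waiting times are bounded from above by Finner's inequality and from below by hypercontractivity.

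Several questions remain. The constants in the exponents of Theorems 2 and 4 are far apart, and the true constant may depend on the weights. We also do not know whether the product in Theorem 4 can be replaced, for $\lambda=1$, by a sum $O(n\log n)+n\cdot2^{O(1/(n\rho))}$. Finally, an analogue of Theorem 1 for random spanning trees or paths would be a natural step towards analyzing the evaporation factor in combinatorial optimization.

## Appendix

**Lemma 7.** *Strictly monotone functions, injective functions and LeadingOnes have thin levels.*

**Proof.** Let $p\in[1/4,3/4]^n$. A single point has probability at most $(3/4)^n\le e^{-n/32}$. This settles injective functions and the optimal level of LeadingOnes. For its other levels, changing the first 0 into a 1 shows $\mu_p(f=\theta)\le3\mu_p(f>\theta)$.

Let $f$ be strictly monotone. By Hoeffding's inequality, the strings with fewer than $n/8$ zeros have total probability at most $e^{-n/32}$. Let $C$ be the set of the remaining strings with $f=\theta$. Each $y\in C$ has at least $n/8$ Hamming neighbors in $\{f>\theta\}$, each of probability at least $\mu_p(y)/3$. Every point has $n$ neighbors. Double counting gives $(n/24)\,\mu_p(C)\le n\,\mu_p(f>\theta)$. □

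**Lemma 8.** *Consider the 1-ANT on a constant function with $1/r\le n^{1/3}$, and let $k=\lceil r^{-2}\ln n\rceil+\lceil r^{-1}\ln n\rceil$. Each sampled solution is uniformly distributed. With probability $1-e^{-\Omega(n)}$, at least $n/3$ entries of $p^k$ equal $1/n$.*

**Proof.** All samples are accepted. The bits therefore evolve independently, and each is symmetric under exchanging 0 and 1. This gives the first claim.

Consider one bit with success probability $p$ and sampled value $X$. The number $u=\beta p+rX$ satisfies $E(u(1-u)\mid p)=(1-r^2)\,p(1-p)$. The borders move $u$ by at most $r/n$, so they change $u(1-u)$ by at most $r/n$. After $\lceil r^{-2}\ln n\rceil$ updates we thus have

$$E\big(p(1-p)\big)\le\frac1{4n}+\frac1{rn}\le2n^{-2/3}.$$

Since $\min\{p,1-p\}\le2p(1-p)$, Markov's inequality and symmetry give $P(p\le n^{-1/2})\ge1/2-2n^{-1/6}$. From such a value, the next $\lceil r^{-1}\ln n\rceil$ samples of the bit are all 0 with probability at least $1-\lceil r^{-1}\ln n\rceil n^{-1/2}=1-o(1)$. In that case $p$ ends at $1/n$. So each entry of $p^k$ equals $1/n$ with probability at least $1/2-o(1)$, independently, and a Chernoff bound completes the proof. □

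**Lemma 9.** *Let $X\sim\mu_p$, $c_i\in[0,1]$ and $Z=\sum_ic_i(X_i-p_i)$. Then $P(Z\ge-1)\ge1/16$.*

**Proof.** This is a standard fourth moment argument. Let $\sigma^2=E(Z^2)$. If $\sigma\le1$, Cantelli's inequality gives $P(Z\ge-1)\ge1/2$. If $\sigma>1$, then $E(Z^4)\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality yields $E|Z|\ge\sigma^3/\sqrt{E(Z^4)}\ge\sigma/2$. Since $E(Z)=0$, the Cauchy–Schwarz inequality gives $\sigma/4\le E(Z^+)\le\sigma\sqrt{P(Z>0)}$. □

**Lemma 10.** *In the setting of Section 5.2, let $Y\sim\mu_p$, and let $\theta'\ge\ell(x)$ satisfy $P(\ell(Y)\ge\theta')>0$. Then*

$$E\big(\ell(Y)-\ell(x)\mid\ell(Y)\ge\theta'\big)+g\ \ge\ \frac{r\,\Phi_L}{48n}.$$

**Proof.** Denote the conditional expectation by $\Gamma$. Let $u_i=\max\{p_i,\pi_i\}$, $Z\sim\mu_u$ and $W=\ell(Z)-\ell(x)$. By (6), Lemma 2 applies to $p$ and $u$. Together with Harris' inequality, it gives

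$$\Gamma\ge E\big((\ell(Y)-\ell(x))^+\big)\ge E(W^+)/4 .$$

Moreover, $E(W)\ge\ell(\pi)-\ell(x)\ge-g$. Hence

$$E|W|=2E(W^+)-E(W)\le8\Gamma+g .$$

Next we bound $E|W|$ from below. Let $L_0=\{i\in L:x_i=0\}$ and $D_L=\sum_{i\in L_0}w_i$. For $i\in L_0$, the border $p_i\ge1/n$ and (7) imply $r/(2n)\le u_i\le1-r/(2n)$. We can therefore generate $Z$ as follows. Mark each $i\in L_0$ independently with probability $r/n$. A marked bit is a fair coin, an unmarked bit of $L_0$ equals 1 with probability $(u_i-r/(2n))/(1-r/n)$, and every other bit equals 1 with probability $u_i$.

A given $i\in L_0$ is the only marked bit with probability at least $(r/n)(1-1/n)^{n-1}\ge r/(3n)$. Given this event and all other bit values, $W$ is equally likely to take either of two values at distance $w_i$. The conditional expectation of $|W|$ is then at least $w_i/2$. These events are disjoint for different $i$, so

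$$8\Gamma+g\ge E|W|\ge\frac{rD_L}{6n}.$$

Finally, $\Phi_L=D_L+\ell(x)-\ell(\pi)\le D_L+g$. It follows that

$$\Gamma+g\ge\frac{rD_L}{48n}+\frac78\,g\ge\frac{r\,\Phi_L}{48n}.\qquad\square$$

## References

[1] B. Doerr, F. Neumann, D. Sudholt, C. Witt, Runtime analysis of the 1-ANT ant colony optimizer, Theoretical Computer Science 412 (2011) 1629–1644.

[2] F. Neumann, C. Witt, Runtime analysis of a simple ant colony optimization algorithm, Algorithmica 54 (2009) 243–255.

[3] B. Doerr, D. Johannsen, Refined runtime analysis of a basic ant colony optimization algorithm, in: Proc. IEEE Congress on Evolutionary Computation, 2007.

[4] B. Doerr, D. Johannsen, C. H. Tang, How single ant ACO systems optimize pseudo-Boolean functions, in: Proc. PPSN X, LNCS 5199, 2008, pp. 378–388.

[5] S. Droste, T. Jansen, I. Wegener, On the analysis of the (1+1) evolutionary algorithm, Theoretical Computer Science 276 (2002) 51–81.

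[6] B. Doerr, D. Johannsen, C. Winzen, Multiplicative drift analysis, Algorithmica 64 (2012) 673–697.

[7] B. Doerr, L. A. Goldberg, Adaptive drift analysis, Algorithmica 65 (2013) 224–250.

[8] C. Witt, Tight bounds on the optimization time of a randomized search heuristic on linear functions, Combinatorics, Probability and Computing 22 (2013) 294–318.

[9] J. Lengler, A. Steger, Drift analysis and evolutionary algorithms revisited, Combinatorics, Probability and Computing 27 (2018) 643–666.

[10] T. Kötzing, F. Neumann, D. Sudholt, M. Wagner, Simple Max-Min ant systems and the optimization of linear pseudo-Boolean functions, in: Proc. FOGA, 2011; arXiv:1007.4707.

[11] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Annals of Probability 20 (1992) 1893–1901.

[12] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, A tail bound for read-k families of functions, Random Structures & Algorithms 47 (2015) 99–108.

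[13] C. Pelekis, J. Ramon, Y. Wang, Hölder-type inequalities and their applications to concentration and correlation bounds, arXiv:1511.07204.

[14] V. Vovk, R. Wang, Combining p-values via averaging, Biometrika 107 (2020) 791–808.

[15] N. Keller, O. Klein, Biased halfspaces, noise sensitivity, and local Chernoff inequalities, Discrete Analysis (2019); arXiv:1710.07429.

[16] D. Sudholt, C. Witt, Update strength in EDAs and ACO: How to avoid genetic drift, in: Proc. GECCO, 2016; arXiv:1607.04063.

[17] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society 56 (1960) 13–20.

[18] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
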